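\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bX}{\boldsymbol{\Xi}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Me}{M_{\mathrm{e}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Fundamental Limits of Spatial Equalization in Wideband Fluid Antenna Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial equalization (SE) places the $N$ antennas of a wideband fluid antenna system so that the weakest subcarrier is as strong as possible. Dong, Wan, Li, Qiu and Caire formulated it as an integer program and studied it by simulation. This paper determines the asymptotic optimal value, including its constant, under rich scattering with exact Jakes correlation and beam squint. First, for fixed $N$, $K$ independent subcarriers, and $M$ ports on $W$ wavelengths, we prove one law that holds from narrowband to arbitrarily wide bands. The effective number of ports is $\min\{M,WK^{1/(2N)}\}$. It grows with the bandwidth, so a fixed aperture has an unbounded advantage over a fixed array. We also obtain the sharp law on a continuous band with a general delay profile and, for uncorrelated ports, a law uniform in the number of antennas. Second, on a compact aperture, a sieve attains the optimum asymptotically in expected linear time. Third, we find the order of channel estimation error at which the wideband gain is lost.
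\end{abstract}

\begin{IEEEkeywords}
Fluid antenna system, spatial equalization, deep fading, port selection, extreme values.
\end{IEEEkeywords}

\section{Introduction}
A fluid antenna system (FAS) avoids fading by moving its antennas within a small region~\cite{wong}. Its narrowband limits have been studied extensively. The diversity is governed by the effective rank of the port covariance~\cite{new}, so the useful number of ports is proportional to the aperture~\cite{wu}. For continuous apertures, the closed forms surveyed in~\cite{inwood} mainly concern the upper tail of the signal-to-noise ratio of one antenna.

In a wideband system, one placement must serve all frequencies. Zhu \emph{et al.}~\cite{zhu} showed that an unbounded region allows arbitrary tap phases in a channel with finitely many paths, and bounded the resulting rate. Irshad \emph{et al.}~\cite{irshad} found numerically that the sum-rate benefit of movement shrinks as the band widens. Dong \emph{et al.}~\cite{dong} observed that moving an antenna tends to relocate fades within the band. They proposed \emph{spatial equalization} (SE): estimate the space-frequency channel, and then select the ports that maximize the smallest combined subcarrier gain. They solved this problem by branch-and-bound and reported about $80\%$ of the optimum for a greedy method. Their experiments leave open how far the fades can be lifted, whether the optimum can be reached quickly, and how accurate the channel estimate must be.

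Several problems in probability are close to SE. The minimum modulus of a Gaussian trigonometric polynomial~\cite{yz} corresponds to one fixed antenna. The placements excluded by different fades form a random covering~\cite{janson}, and the integer program resembles the Ising perceptron~\cite{ding}. Extreme eigenvalues over row subsets of a Gaussian matrix are studied in~\cite{cai,minors}, but the SE objective is not a function of the singular values. To our knowledge, none of this work determines the value of SE.

This paper addresses the three questions in turn.
\begin{enumerate}
\item \textit{Limit of equalization}: Theorem~\ref{t1} gives the optimum for a fixed number of antennas under any relative growth of aperture, port count and bandwidth. Theorem~\ref{t2} covers every frequency of a continuous band. Theorem~\ref{t3} allows growing arrays and arbitrary frequency correlation when the ports are uncorrelated.
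\item \textit{Position optimization}: Theorem~\ref{t4} shows that, for wide bands, a sieve is asymptotically optimal and runs in expected linear time on compact apertures.
\item \textit{Estimation accuracy}: Theorem~\ref{t5} locates the estimation error at which the wideband gain disappears for every selection rule.
\end{enumerate}

Section~II gives the model, Section~III states the limits, and Section~IV treats their attainment. Section~V concludes. The proofs are in the appendices.

\textit{Notation}: Vectors and matrices are bold, $(\cdot)^H$ is the conjugate transpose, and $[N]=\{1,\dots,N\}$. A standard Gaussian array has independent $\mathcal{CN}(0,1)$ entries, and $\gamma$ denotes its law. $\KL$ is relative entropy in nats. For asymptotics, $x\sim y$ means $x/y\to1$, in probability if $x$ is random. ``W.h.p.'' means with probability tending to one.

\section{System Model}
\subsection{Space-Frequency Channel}
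The channel in~\cite{dong} is a sum of $L$ plane waves with independent $\mathcal{CN}(0,1)$ gains. We take its rich-scattering limit. The angles are uniform, the delays are independent of them, the sum is divided by $\sqrt L$, and $L\to\infty$.

Position $r\in[0,W]$ is measured in carrier wavelengths. Delay is measured in units of the maximal delay $\tau_{\max}$, and has density $p$ on $[0,1]$ with standard deviation $\tau_{\rm rms}$. Frequency $f\in[0,T]$ is measured from the lower band edge in units of $1/\tau_{\max}$, so $T$ is the bandwidth-delay product. With fractional bandwidth $\beta\in[0,1]$, the ratio of frequency to carrier is $\nu(f)=1+\beta(f/T-1/2)\in[1/2,3/2]$. The limit is the centered proper Gaussian field with
\begin{equation}\label{cov}
\E\, g(r,f)\overline{g(r',f')}=J_0\big(2\pi(\nu(f)r-\nu(f')r')\big)\,\hat p(f-f'),\qquad
\hat p(s)=\int p(\tau)e^{j2\pi s\tau}d\tau .
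\end{equation}
The factor $\nu(f)$ describes beam squint.

The \emph{Nyquist model} has uniform $p$ and subcarriers $f=1,\dots,K$, with $T=K$. This is the spacing $\Delta\omega=2\pi/\tau_{\max}$ of~\cite{dong}. By~\eqref{cov}, the processes $g_k=g(\cdot,k)$ are then independent.

\subsection{Spatial Equalization}
A placement $\br=(r_1,\dots,r_N)$ sees the vector $\bh(f)=(g(r_n,f))_{n\le N}$. Its covariance is $\bS_{\nu(f)}(\br)$, where
\[
\bS_\nu(\br)=\big[J_0(2\pi\nu(r_n-r_{n'}))\big]_{n,n'} .
\]
Write $\bh_k=\bh(k)$. As in~\cite{dong}, the receiver uses maximum ratio combining and chooses $N$ distinct ports among $W/M,2W/M,\dots,W$. The value of SE is
\begin{equation}\label{se}
\Gamma^\star=\max_{\br}\Gamma(\br),\qquad \Gamma(\br)=\min_{k\le K}\|\bh_k\|^2 .
\end{equation}

Let $S_n$ be a sum of $n$ independent unit exponentials, with $S_0=0$. Put $Q_n(t)=\PP(S_n\ge t)$ and, for $t\geq0$,
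\[
\psi(t)=-\ln Q_N(t)=t-\ln\sum_{i<N}\frac{t^i}{i!}.
\]
Each $Q_n$ is log-concave, so $\psi$ is convex and increasing, with $\psi(0)=0$. In the Nyquist model, a fixed uncorrelated array has $\PP(\Gamma\ge t)=e^{-K\psi(t)}$.

\section{Limit of Spatial Equalization}
\subsection{Correlated Ports at Any Bandwidth}
Define the effective number of ports, its logarithm, and a geometry factor by
\begin{equation}\label{def}
\Me=\min\{M,\;WK^{1/(2N)}\},\qquad R=\ln\Me,\qquad
\frac1D=\min_{\br\in[0,W]^N}\frac1K\sum_{k=1}^K\frac1{\det\bS_{\nu(k)}(\br)} .
\end{equation}
We have $D\le1$, with equality for $N=1$, and $D\to1$ as $W\to\infty$.

\begin{theorem}[Equalization Law]\label{t1}
Fix $N$ and $W_0>0$. In the Nyquist model, along any sequence of parameters $(W,M,K,\beta)$ with $W\ge W_0$ and $\Me\to\infty$,
\begin{equation}\label{law}
\Gamma^\star\sim t_*:=\psi^{-1}\!\left(\frac{DN\ln\Me}{K}\right).
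\end{equation}
\end{theorem}
\textit{Proof}: See Appendix~\ref{a1}.

For $K\ll R$, the law gives $\Gamma^\star\sim NR/K$, so the narrowband selection gain is shared among the subcarriers. For $K\gg R$, it gives $\Gamma^\star\sim(N!\,DNR/K)^{1/N}$. Thus all subcarriers can be held above a constant level precisely when $K=O(\ln\min\{M,W\})$.

If $W$ is fixed and $M\ge WK^{1/(2N)}$, then
\begin{equation}\label{compact}
\Gamma^\star\sim\left(\frac{N!\,D\ln K}{2K}\right)^{1/N}.
\end{equation}
By~\eqref{ball} below, a fixed array attains only order $K^{-1/N}$. The same holds for selection among half-wavelength ports, since there are boundedly many placements. Dense ports therefore win by a factor of order $(\ln K)^{1/N}$ on any fixed aperture. The reason is that a fade below level $t$ is only about $\sqrt t$ wavelengths wide.

\subsection{Continuous Band}
A placement chosen for~\eqref{se} may hide fades between subcarriers. To exclude this, consider
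\[
\Gamma^\star_{\rm c}=\max_{\br\in[0,W]^N}\ \min_{0\le f\le T}\|\bh(f)\|^2 .
\]
Let $v_{2N-1}$ be the volume of the unit ball of $\mathbb{R}^{2N-1}$, let $\bz$ be standard Gaussian in $\C^N$, and put
\[
\kappa(\bS)=\frac{2\pi\tau_{\rm rms}\,v_{2N-1}\,\E\|\bS^{1/2}\bz\|}{\pi^N\det\bS},\qquad
\kappa_*=\min_{\br\in[0,W]^N}\frac1T\int_0^T\kappa\big(\bS_{\nu(f)}(\br)\big)\,df .
\]
The constant $\kappa_*$ does not depend on $T$.

\begin{theorem}[Continuous Band]\label{t2}
Fix $N,W,\beta$ and $p$. Suppose that $\sqrt p$ consists of finitely many $C^2$ pieces with bounded first and second derivatives; jumps are allowed. As $T\to\infty$,
\begin{equation}\label{lawc}
\Gamma^\star_{\rm c}\sim t_{\rm c}:=\left(\frac{N\ln T}{(2N-1)\,\kappa_*T}\right)^{2/(2N-1)} .
\end{equation}
\end{theorem}
\textit{Proof}: See Appendix~\ref{a2}.

The delay profile enters only through $\tau_{\rm rms}$. For one antenna, $\Gamma^\star_{\rm c}\sim(\ln T)^2/(4\pi\tau_{\rm rms}^2T^2)$ for every fixed aperture. The theorem quantifies the observation of~\cite{dong}. At level $t$, the best fixed array has about $\kappa_*Tt^{N-1/2}$ fades. Movement can remove them all when their number is below $\frac{N}{2N-1}\ln T$ by a constant factor, and cannot when it is above by a constant factor.

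\subsection{Many Antennas and Arbitrary Frequency Correlation}
\begin{theorem}[Uniform Law]\label{t3}
Let the $M$ ports have independent responses with law $\mathcal{CN}(\mathbf 0,\mathbf C)$, where $\mathbf C$ is any $K\times K$ covariance with unit diagonal. Put $\Psi(t)=-\ln\PP(\Gamma(\br)\ge t)$ for a fixed placement, and $\rho=\ln(M/N)$. If $\rho$ exceeds an absolute constant, then with probability at least $1-3/\rho$,
\[
\left|\frac{\Psi(\Gamma^\star)}{N\ln(M/N)}-1\right|\le2\rho^{-1/5}.
\]
\end{theorem}
\textit{Proof}: See Appendix~\ref{a3}.

The $\binom MN$ overlapping placements thus act, to first order in the exponent, like independent arrays. For $\mathbf C=\mathbf I$, SE holds about $N\ln(M/N)/\psi(t)$ subcarriers above level $t$. A fixed array holds about $(\ln2)/\psi(t)$ with probability one half.

\section{Attaining the Limit}
This section uses the setting of Theorem~\ref{t1} with $K>R^{10N}$. The condition eventually holds for every fixed aperture.

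\subsection{Position Optimization by Sieving}
A placement can fade only if all its ports are weak on the same subcarrier. Algorithm~\ref{alg} enumerates these rare coincidences and deletes the placements they exclude.

\begin{algorithm}[h]
\caption{Fade sieve}\label{alg}
\begin{algorithmic}[1]
\Require Disjoint port groups $\mathcal P_1,\dots,\mathcal P_N$, their responses, and a level $t$
\State Create a table indexed by $\mathcal P_1\times\dots\times\mathcal P_N$
\For{$k=1,\dots,K$}
\State $\mathcal L_i=\{r\in\mathcal P_i:|g_k(r)|^2<t\}$ for $i\in[N]$
\State Delete each $\br\in\mathcal L_1\times\dots\times\mathcal L_N$ with $\|\bh_k\|^2<t$
\EndFor
\State \Return any remaining placement
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t4}
Fix $n\in[N]$ and $\epsilon\in(0,1)$, and let $t=(1-\epsilon)(n/N)^{1/N}t_*$. There are groups, depending only on the system parameters, for which Algorithm~\ref{alg} w.h.p.\ returns a placement with $\Gamma\ge t$. Its expected number of operations is $O(\Me K+\Me^{\,n})$.
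\end{theorem}
\textit{Proof}: See Appendix~\ref{a4}.

If $W^{N-1}\le\sqrt K$, then $\Me^N\le\Me K$. The choice $n=N$ then comes arbitrarily close to the optimum in time linear in the size of the channel matrix. For any aperture, $n=1$ takes linear time and approaches the fraction $N^{-1/N}>0.69$ of the optimum.

\subsection{Required Accuracy of Channel Estimation}
Suppose that $g=\sqrt{1-\sigma^2}\,\hat g+\sigma e$, where $\hat g$ and $e$ are independent copies of the channel. The placement may depend only on $\hat g$, and its gain is evaluated on $g$.

\begin{theorem}\label{t5}
If $\sigma^2\ln R/t_*\to0$, then Algorithm~\ref{alg}, run on $\hat g$ with $n=N$, w.h.p.\ attains $\Gamma\ge(1-\epsilon-o(1))t_*$. If $\sigma^2\ln R/t_*\to\infty$, then every selection rule has $\Gamma/t_*\to0$ in probability.
\end{theorem}
\textit{Proof}: See Appendix~\ref{a4}.

The critical mean-square error is therefore of order $t_*/\ln\ln\Me$. No fixed positive relative error preserves the wideband gain.

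\section{Conclusion}
We determined the value of spatial equalization under rich scattering, gave an algorithm that attains it for wide bands, and found the estimation accuracy it needs. The results are asymptotic, and their accuracy at practical sizes has not been tested here. They neglect mutual coupling. Two cases remain open: channels with few paths, and densely sampled apertures whose antenna count grows in proportion to their length, as in the experiments of~\cite{dong}.

\appendices
\section{Proof of Theorem~\ref{t1}}\label{a1}
\subsection{Preliminary}
Positive constants $c,C$ may depend on the fixed parameters. For $\bh$ with law $\mathcal{CN}(\mathbf 0,\bS)$ in $\C^n$,
\begin{equation}\label{ball}
\frac{t^ne^{-\sqrt t}}{n!\det(\bS+\sqrt t\,\mathbf I)}\le\PP(\|\bh\|^2<t)\le\frac{t^n}{n!\det\bS}.
\end{equation}
The upper bound uses the maximum of the density and holds for any mean. For the lower bound, add $\sqrt t$ to each eigenvalue, which stochastically increases the norm, and bound the density on the ball from below.

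We also use a standard \emph{supremum bound}. Suppose a centered smooth Gaussian field and its derivatives of order at most two have variance $O(v)$ on a unit interval or square. Then its modulus exceeds $R\sqrt v$ there with probability at most $Ce^{-cR^2}$. This follows from Sobolev's and Jensen's inequalities.

\begin{lemma}\label{det}
Fix $d_0>0$. Uniformly in $\nu\in[1/2,3/2]$, if $r_1,\dots,r_N$ are pairwise at least $d_0$ apart, then $\det\bS_\nu(\br)\ge c$. If also $r_0$ is at least $\delta\le1$ from each of them, then $\det\bS_\nu(r_0,\br)\ge c\delta^2$.
\end{lemma}
\begin{proof}
Take a sequence violating either bound. Pass to a subsequence on which $\nu$ converges and each difference of positions converges or tends to infinity in modulus. If $r_0-r_i\to0$, replace $g(r_0)$ by $(g(r_0)-g(r_i))/(r_0-r_i)$. This divides the determinant by $(r_0-r_i)^2\ge\delta^2$.

Since $J_0$ and $J_0'$ vanish at infinity, the covariance converges to a block diagonal matrix. Each block is the Gram matrix, under the arcsine law on $[-1,1]$, of distinct exponentials $e^{j2\pi\nu ru}$ and possibly a multiple of one function $ue^{j2\pi\nu ru}$. These are linearly independent. The limiting determinant is positive, a contradiction.
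\end{proof}

Hence $D\ge c$. Fischer's inequality gives
\begin{equation}\label{close}
\det\bS_\nu(\br)\le C\min_{i\ne i'}|r_i-r_{i'}|^2,
\end{equation}
so the minimizers in~\eqref{def} are uniformly separated. Also $\psi(t)\le Ct^N$, which gives $t_*\ge cK^{-1/N}$.

For upper bounds we use a net $\mathcal N$. Put $\eta=R^{-2}K^{-1/(2N)}$. If $W/M\ge\eta$, let $\mathcal N$ be the set of ports. Otherwise let $\mathcal N=\eta\mathbb Z\cap[0,W]$. In the second case $K(W+1)\le e^{CR}$, so w.h.p.\ $|g_k'|\le R$ everywhere. Rounding to $\mathcal N$ then changes each $\|\bh_k\|$ by $O(\eta R)=o(\sqrt{t_*})$. In both cases $\mathcal N$ is $\eta$-separated and $|\mathcal N|\le2R^2e^R$.

Fix $\epsilon\in(0,1)$. By passing to subsequences, we may treat $K>R^{10N}$ and $K\le R^{10N}$ separately, and assume that $W$ is bounded or tends to infinity.

\subsection{Lower Bound for $K>R^{10N}$}\label{wide}
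Here $t_*\to0$ and $Kt_*^N\sim N!\,DNR$. Choose $N$ uniformly separated intervals of length $W/R$ such that every placement with one point in each satisfies
\[
\frac1K\sum_k\frac1{\det\bS_{\nu(k)}(\br)}=\frac{1+o(1)}D .
\]
For bounded $W$, place them at a minimizer in~\eqref{def}. For $W\to\infty$, spread them evenly.

Put $\delta=R^2K^{-1/(2N)}\le R^{-3}$. Taking every $\lceil\delta M/W\rceil$-th port gives at least $m=\lfloor\Me/R^4\rfloor$ ports in each interval. Fix $n\in[N]$. Let $\mathcal P_i$ consist of $m$ such ports for $i\le n$, and of one port for $i>n$. Put $t=(1-\epsilon)(n/N)^{1/N}t_*$, and let $Z$ count the placements in $\prod_i\mathcal P_i$ with $\Gamma\ge t$. By~\eqref{ball} and independence,
\[
\E Z\ge m^n\exp\big(-(1+o(1))(1-\epsilon)^NnR\big)\to\infty .
\]

For two distinct placements, let $q_k$ and $q_k'$ be their probabilities of fading below $t$ on subcarrier $k$. Let $q_k''$ be the probability that both do. Apply Lemma~\ref{det} and~\eqref{ball} to the first placement together with a new port of the second. This gives $q_k''\le Ct^{N+1}/\delta^2$. The ratio of their joint success probability to the product of their success probabilities is
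\[
\prod_k\frac{1-q_k-q_k'+q_k''}{(1-q_k)(1-q_k')}\le\exp\big(CKt^{N+1}/\delta^2\big)\le\exp(C/R^2).
\]
Thus $\operatorname{Var}Z\le\E Z+o((\E Z)^2)$, and $Z>0$ w.h.p. Taking $n=N$ proves the lower bound.

\subsection{Upper Bound for $K>R^{10N}$}
Put $t=(1+\epsilon)t_*$. Uniformly over $\br\in[0,W]^N$, \eqref{ball} gives
\[
\sum_k\PP(\|\bh_k\|^2<t)\ge\frac{t^Ne^{-\sqrt t}}{N!}\sum_k\frac1{\det\bS_{\nu(k)}(\br)+C\sqrt t}\ge(1-o(1))\frac{Kt^N}{N!\,D}.
\]
For the last step, choose a small constant $d_0$. If two antennas are within $d_0$, then~\eqref{close} makes all determinants at most $D/2$. Otherwise they are bounded below by Lemma~\ref{det}, and~\eqref{def} applies. Therefore $\PP(\Gamma(\br)\ge t)\le e^{-(1+\epsilon-o(1))NR}$. A union bound over $\mathcal N^N$ finishes this case.

\subsection{Lower Bound for $K\le R^{10N}$}
Now $W\ge\Me R^{-5}$, $D\to1$ and $t_*\ge cR^{-10}$. Keep $M'=\lfloor\Me R^{-40}\rfloor$ equally spaced ports at least $R^{30}$ apart. On each subcarrier their covariance is $[J_0(2\pi b(i-i'))]$ for some $b\ge R^{30}/2$. This Toeplitz matrix has symbol
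\[
b^{-1}\sum_{l\in\mathbb Z}s\big((x+l)/b\big),\qquad s(u)=\frac{1_{|u|<1}}{\pi\sqrt{1-u^2}} .
\]
The function $\min\{s,\sqrt b\}$ has integral at least $1-b^{-1/2}$ and total variation at most $4\sqrt b$. Comparing a Riemann sum with the integral shows that the symbol is at least $1-5b^{-1/2}\ge1-\zeta$, where $\zeta=8R^{-15}$.

The channel matrix on these ports thus has the law of $\sqrt{1-\zeta}\,\mathbf G_0+\mathbf G_1$, where $\mathbf G_0$ is standard Gaussian and $\mathbf G_1$ has Gaussian entries of variance $\zeta$. W.h.p.\ all entries of $\mathbf G_1$ have modulus at most $R\sqrt\zeta=o(\sqrt{t_*})$. Convexity gives $K\psi((1-\epsilon)t_*)\le(1-\epsilon)NR$, and $\ln(M'/N)\sim R$. Theorem~\ref{t3}, whose proof is independent of this appendix, applies to $\mathbf G_0$ and gives the lower bound.

\subsection{Upper Bound for $K\le R^{10N}$}
A direct union bound fails here, because nearby antennas can share a favorable peak. The next lemma limits this benefit.

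\begin{lemma}\label{cluster}
Let $Y=\sum_{i\le s}\lambda_iE_i$, where the $E_i$ are independent unit exponentials, $\lambda_i\ge0$ and $\sum_i\lambda_i=s$. For every integer $n\ge0$ and every real $u$,
\[
\E\big[Q_n(u-Y)^{1/s}\big]\le Q_{n+s}(u)^{1/s}.
\]
\end{lemma}
\begin{proof}
Let $Y_1,\dots,Y_s$ arise from the cyclic shifts of the weights. Their average is $\sum_iE_i$. The function $F(y)=Q_n(u-y)$ is log-concave and nondecreasing. Log-concavity, followed by Harris's inequality for increasing functions of independent variables~\cite{harris}, gives
\[
Q_{n+s}(u)=\E F\Big(\sum_iE_i\Big)\ge\E\prod_lF(Y_l)^{1/s}\ge\big(\E[F(Y)^{1/s}]\big)^s.\qedhere
\]
\end{proof}

Call the elements of $\mathcal N\times[N]$ \emph{sites}. At site $(r,n)$, let $\tilde g_k$ be $g_k(r)$ plus independent Gaussian noise of variance $R^{-13}$. W.h.p.\ all these noises are $o(\sqrt{t_*})$, so it suffices to bound the gain of every set of $N$ sites.

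Put $\Delta=R^{50N}$. A \emph{cluster} is a nonempty set of at most $N$ sites whose positions have diameter at most $N\Delta$. As $\eta\ge R^{-7}$, there are at most $e^{R'}/R$ clusters, for some $R'=R+O(\ln R)$. A \emph{chain} is a list of clusters at mutual distance at least $\Delta$, with total size at most $N$.

Fix a chain with sizes $s_1,\dots,s_l$. On one subcarrier, let $\bS$ be its covariance and $\bS^{\rm b}$ the block diagonal part. Entries between clusters have modulus at most $\Delta^{-1/2}$, and $\bS^{\rm b}\succeq R^{-13}\mathbf I$. Hence
\[
(1-\xi)\bS^{\rm b}\preceq\bS\preceq(1+\xi)\bS^{\rm b},\qquad\xi=NR^{13-25N}.
\]
Take as a reference the Gaussian law with covariance $(1+\xi)\bS^{\rm b}$ on each subcarrier. The true density is at most $((1+\xi)/(1-\xi))^{NK}\le2$ times the reference density.

Let $Y_{ik}$ be the sum of $|\tilde g_k|^2$ over cluster $i$, divided by $(1+\xi)(1+R^{-13})$. With $t=(1+\epsilon)t_*$, define
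\[
L_i=\prod_{k=1}^KQ_{N-s_1-\dots-s_i}(t-Y_{1k}-\dots-Y_{ik}),\qquad
Z_l=\prod_{i=1}^l\Big(\frac{L_i}{L_{i-1}}\Big)^{1/s_i}.
\]
Under the reference law the $Y_{ik}$ are independent and have the form in Lemma~\ref{cluster}. Integrating the clusters in reverse order gives $\E Z_l\le1$ under that law, and so $\E Z_l\le2$ under the true law. By Markov's inequality, with probability $1-O(1/R)$, every chain of every length $l$ has $Z_l\le e^{lR'}$.

Split any $N$ sites into a chain by joining sites less than $\Delta$ apart. Order it so that $s_1\ge\dots\ge s_l$, and put $s_{l+1}=0$. If $\sum_iY_{ik}\ge t$ for all $k$, then $L_l=1$. Summation by parts gives
\[
K\psi(t)=\ln\frac{L_l}{L_0}=\sum_{i=1}^l(s_i-s_{i+1})\ln Z_i\le R'\sum_{i=1}^li(s_i-s_{i+1})=NR' .
\]
This contradicts $K\psi(t)\ge(1+\epsilon)DNR$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{t2}}\label{a2}
\subsection{Preliminary}
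Here put $R=\ln T/(2N-1)$ and $t=(1\pm\epsilon)t_{\rm c}$. Then $\kappa_*Tt_{\rm c}^{N-1/2}=NR$ and $t^{-1/2}=e^{R+O(\ln R)}$. The following estimate uses the standard induction behind the local lemma~\cite{lll}.

\begin{lemma}\label{local}
Let events $F_i$ be indexed by the vertices of a finite graph, so that disjoint families with no edge between them are independent. Suppose that their probabilities sum to at most $q\le1/8$ over each closed neighborhood. Put $\lambda=\sum_i\PP(F_i)$, and let $\Theta$ be the sum of $\PP(F_i\cap F_{i'})$ over the edges. Then
\[
\ln\PP(\text{no }F_i\text{ occurs})=-\lambda+O(q\lambda+\Theta).
\]
\end{lemma}
\begin{proof}
Let $A_J$ be the event that none indexed by $J$ occurs. Split $J$ into neighbors and non-neighbors of $i\notin J$. Induction on $|J|$ gives $\PP(F_i\mid A_J)\le\PP(F_i)/(1-2q)$. The same splitting for a pair gives $\PP(F_i\cap F_{i'}\mid A_J)\le2\PP(F_i\cap F_{i'})$. Conditioning only on the non-neighbors and subtracting the intersections with the neighbors $i'$ gives
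\[
\PP(F_i\mid A_J)\ge\PP(F_i)-2\sum_{i'}\PP(F_i\cap F_{i'}).
\]
Multiply the successive conditional probabilities of non-occurrence and take logarithms.
\end{proof}

\subsection{Reduction to Finite Range}
Write $g(r,f)=G(\nu(f)r,f)$, where $G$ is stationary with covariance $J_0(2\pi x)\hat p(s)$. Choose a smooth $\chi$ with values in $[0,1]$ that vanishes near $0$, $1$ and the breakpoints of $\sqrt p$. Let it equal one at distance at least $R^{-3}$ from them, with $|\chi'|\le CR^3$ and $|\chi''|\le CR^6$. Split $G$ into independent fields with profiles $\chi^2p$ and $(1-\chi^2)p$.

By the supremum bound, the second field and its derivatives up to order $N+1$ are w.h.p.\ uniformly $o(1)$. We condition on it and treat it as a mean.

The first field is a moving average of noise that is white in frequency, with kernel the Fourier transform of $\chi\sqrt p$. Two integrations by parts bound this kernel and each fixed derivative by $CR^3/s^2$. Put $\ell=T^{3/4}$ and cut the kernel off smoothly between $|s|=\ell/4$ and $|s|=\ell/2$. W.h.p.\ this changes the field uniformly by $O(R^4\ell^{-3/2})=o(\sqrt t)$, so we may work with the truncated field.

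Parts of this field more than $\ell$ apart in frequency are independent. Its variance tends to one. Its frequency correlation $\varrho$ converges to $\hat p$ uniformly together with two derivatives, so
\begin{equation}\label{rho}
1-|\varrho(s)|^2\ge c\min\{s^2,1\}.
\end{equation}
Outside an event of probability smaller than every power of $1/T$, all derivatives up to order $N+1$ are at most $R$ in modulus. This event is negligible in every sum below.

\subsection{Counting the Fades}
Divide the band into equal cells of length $\Delta\sim R^8\sqrt t$. For a uniformly separated placement, let $F_i$ be the event that $\|\bh(f)\|^2<t$ somewhere in the cell starting at $f_i$.

On a cell, $\bh$ is within $O(R\Delta^2)=o(\sqrt t)$ of its linearization. Thus $F_i$ asks that $\bh(f_i)$ lie within $(1+o(1))\sqrt t$ of the segment from $\mathbf 0$ to $-\Delta\dot\bh(f_i)$, where the dot denotes the frequency derivative. This set has volume
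\[
(1+o(1))\,v_{2N-1}t^{N-1/2}\Delta\|\dot\bh(f_i)\|+O(t^N).
\]
On it, the joint density of $(\bh,\dot\bh)$ is $1+o(1)$ times its value at $\bh=\mathbf 0$, because $R^2\Delta\to0$. Write $\bS=\bS_{\nu(f_i)}(\br)$. The density of $\bh$ at zero is $(1+o(1))/(\pi^N\det\bS)$. Given $\bh=\mathbf 0$, the derivative has mean $o(1)$ and covariance $4\pi^2\tau_{\rm rms}^2\bS+o(1)$, since $\nu'=O(1/T)$. Hence, uniformly,
\begin{equation}\label{cell}
\PP(F_i)=(1+o(1))\,\kappa(\bS)\,\Delta\, t^{N-1/2}.
\end{equation}

Put $\delta=R^4\sqrt t$. Consider one placement, or two such that each has an antenna at least $\delta$ from all antennas of the other. Join two of their events if the cells are within distance $\ell$. Then $q=O(R\ell/T)$ and $\lambda=O(R)$.

To bound $\Theta$, use a frequency grid of mesh $\sqrt t/R$. A fade forces $\|\bh\|\le C\sqrt t$ at the nearest grid point. By separability, the centered part of $G(\cdot,f+s)$ is $\varrho(s)$ times that of $G(\cdot,f)$, plus $\sqrt{1-|\varrho(s)|^2}$ times an independent copy. We distinguish four cases according to the distance $s$ between the two grid points.
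\begin{itemize}
\item For $1\le s\le2\ell$, \eqref{ball} and~\eqref{rho} bound the joint probability by $Ct^{2N}$. The total is $O(R^4\ell/T)$.
\item For $\delta\le s<1$, keep only one antenna at the second point. The bound is $Ct^{N+1}/s^2$, and the total is $O(R^3\sqrt t/\delta)=O(1/R)$.
\item For $s<\delta$ and different placements, keep the antenna that is $\delta$ away from the other placement. Squint moves it by only $O(\delta/T)$. Lemma~\ref{det} gives it conditional variance at least $c\delta^2$, which the independent copy can only increase. The bound is $Ct^{N+1}/\delta^2$, and the total is $O(1/R)$.
\item For $s<\delta$ and the same placement, the cells are adjacent and a fade lies within $2\delta$ of their boundary. The total is $O((T/\Delta)(\delta R/\sqrt t)\,t^N)=O(R^{-2})$.
\end{itemize}
Thus $\Theta=o(1)$. Let $\lambda_{\br}$ be the sum of the $\PP(F_i)$ for $\br$, and let $A_{\br}$ be the event that $\br$ has no fade. Lemma~\ref{local} gives
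\begin{equation}\label{pois}
\PP(A_{\br})=e^{-\lambda_{\br}+o(1)},\qquad
\PP(A_{\br}\cap A_{\br'})=e^{-\lambda_{\br}-\lambda_{\br'}+o(1)} .
\end{equation}

\subsection{Bounding the Optimum}
Take $t=(1-\epsilon)t_{\rm c}$. A minimizer defining $\kappa_*$ has distinct positions, by~\eqref{close}. At each position, take a grid of mesh $\delta$ in an interval of length $1/R$. This gives $e^{(1-o(1))NR}$ placements, each with $\lambda_{\br}\sim(1-\epsilon)^{N-1/2}NR$. By~\eqref{pois} and Chebyshev's inequality, w.h.p.\ one of them has no fade.

Now take $t=(1+\epsilon)t_{\rm c}$ and a net in $[0,W]$ of mesh $\sqrt t/R^2$. It has $e^{(1+o(1))R}$ points, and rounding costs $o(\sqrt t)$. To handle close antennas, write $\bh=\mathbf A\mathbf y$ by Newton interpolation, where $\mathbf y$ consists of the divided differences $g[r_1],\dots,g[r_1,\dots,r_N]$. The matrix $\mathbf A$ is bounded and independent of $f$. The covariance of $\mathbf y$ is continuous on the compact set of all $(\br,\nu)$. It is positive definite even at repeated points, since distinct functions $u^ie^{j2\pi\nu ru}$ are linearly independent.

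Raise every singular value of $\mathbf A$ below a small constant $d_1$ to $d_1$, obtaining $\mathbf A'$. Then $\|\bh\|\le\|\mathbf A'\mathbf y\|$, and the covariance $\bS'$ of $\mathbf A'\mathbf y$ is uniformly nonsingular. The estimates for one placement used only nonsingularity, separability and the derivative bounds, so they apply to $\mathbf A'\mathbf y$.

If $\mathbf A'=\mathbf A$, the band average of $\kappa(\bS')$ is at least $\kappa_*-o(1)$ by definition. Otherwise $\det\bS'\le Cd_1^2$ and $\E\|\bS'^{1/2}\bz\|\ge c$, so the same holds for small $d_1$. Thus $\PP(A_{\br})\le\exp(-((1+\epsilon)^{N-1/2}-o(1))NR)$ for every placement. A union bound completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{t3}}\label{a3}
\subsection{Preliminary}
Call a Borel set $A\subset\C^{N\times K}$ \emph{invariant} if $\mathbf UA=A$ for every $N\times N$ unitary $\mathbf U$. No symmetry among the columns is assumed.

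\begin{lemma}\label{select}
Let $a$ exceed an absolute constant, and put $m(a)=\lceil\exp(a+a^{4/5})\rceil$. If $A$ is invariant and $\gamma(A)\ge e^{-Na}$, then with probability at least $1-1/a$, some $N$ of $2Nm(a)$ independent standard Gaussian rows form a matrix in $A$.
\end{lemma}

This lemma implies the theorem. The port responses are a common linear image of standard Gaussian rows, and $\{\Gamma\ge t\}$ is invariant because left multiplication by a unitary preserves column norms. The function $\Psi$ is continuous and nondecreasing, with range $[0,\infty)$. For $a=\rho-2\rho^{4/5}$ we have $2Nm(a)\le M$, so $\Psi(\Gamma^\star)\ge Na$ except with probability $2/\rho$. A union bound over $\binom MN\le e^{N(\rho+1)}$ placements gives $\Psi(\Gamma^\star)\le N(\rho+1)+\ln\rho$ except with probability $1/\rho$.

To prove the lemma, we first represent the cost of entering $A$ by a matrix. A rotation then divides this cost almost equally among the rows.

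\begin{lemma}\label{drift}
There is a pair $(\mathbf X,\bX)$ such that $\mathbf X$ has law $\gamma(\cdot\mid A)$, $\bX$ is positive semidefinite, $\E\tr\bX=-\ln\gamma(A)$, and the following holds. For every fixed $\mathbf V$ with orthonormal rows, every probability density $\phi$ relative to $\gamma$, every $w\ge0$ and every $\theta\in(0,1)$,
\[
\E\big[\phi(\mathbf V\mathbf X)^\theta\,1\{\tr(\mathbf V\bX\mathbf V^H)\le w\}\big]\le e^{\theta w/(1-\theta)} .
\]
\end{lemma}
\begin{proof}
F\"ollmer's representation~\cite{lehec} gives $\mathbf X=\mathbf B_1+\int_0^1\mathbf u_s\,ds$. Here $\mathbf B$ is a Brownian motion whose value at time one has law $\gamma$, the drift is adapted, and $\E\int\|\mathbf u_s\|_F^2ds=-\ln\gamma(A)$. There is no factor $1/2$ because real coordinates have variance $1/2$. Put $\bX=\int\mathbf u_s\mathbf u_s^Hds$.

Let $\mathbf v$ equal $\mathbf V\mathbf u$ until its energy reaches $w$, and zero afterwards. With real inner products, put $\mathcal E=\exp(-2\int\langle\mathbf v,\mathbf Vd\mathbf B\rangle-\int\|\mathbf v\|_F^2)$. By Girsanov's theorem, $\mathbf X'=\mathbf V\mathbf B_1+\int\mathbf v$ satisfies $\E[\phi(\mathbf X')\mathcal E]=1$. For $q=\theta/(1-\theta)$, the exponential martingale gives $\E\mathcal E^{-q}\le e^{q(1+q)w}$. H\"older's inequality yields $\E[\phi(\mathbf X')^\theta]\le e^{qw}$. Finally, $\mathbf X'=\mathbf V\mathbf X$ on the stated event.
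\end{proof}

The next lemma randomizes the plane-rotation procedure of~\cite{bendel}.

\begin{lemma}\label{flat}
Let $\bX\succeq0$ be $b\times b$ with trace $w$, and let $\mathbf V$ be a Haar unitary. With probability at least $(ab^3)^{-b}$, all diagonal entries of $\mathbf V\bX\mathbf V^H$ are at most $(1+1/a)w/b$.
\end{lemma}
\begin{proof}
Follow $\mathbf V$ by $b$ independent steps. Each chooses an ordered pair of coordinates uniformly and applies a Haar $2\times2$ unitary to them, or does nothing if they coincide. The product is still Haar.

If an entry exceeds the bound, pair it with one below $w/b$. After the rotation, the first entry is uniform between the two eigenvalues of this block. That interval lies in $[0,w]$ and contains $[w/b,(1+1/a)w/b]$. So, with probability at least $1/(ab^3)$, the step moves the entry into the latter interval, after which it need not be touched again. If no entry exceeds the bound, ask the step to do nothing. After $b$ successful steps the claim holds.
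\end{proof}

\subsection{Balancing the Rows}
Put $b=\lceil\sqrt a\rceil$, $\theta=a^{-1/4}$, $\epsilon=\theta\ln a$, $\delta=a^{-101}$ and $a_1=(a+1)(1+\epsilon)$. Partition $[N]$ into blocks with sizes in $[b,2b)$, or use one block if $N<b$. Let $\mathbf U_0$ be an independent Haar unitary, and let $w_B$ be the trace of block $B$ of $\mathbf U_0\bX\mathbf U_0^H$. Consider the event
\[
\mathcal G=\Big\{\tr\bX\le N(a+1),\quad\sum_B(w_B-|B|a_1)_+\le\delta N\Big\}.
\]

The first condition has probability at least $1/(a+1)$, and it implies the second if there is one block. Otherwise, fix such a $\bX$. Then $w_B$ is a combination of $\mathrm{Beta}(|B|,N-|B|)$ variables weighted by the eigenvalues of $\bX$. Such a variable times an independent $S_N$ has the law of $S_{|B|}$. Two applications of Jensen's inequality and an exponential moment bound give
\[
\E(w_B-|B|a_1)_+\le(a+1)\,\E\big(S_{|B|}-(1+\epsilon)|B|\big)_+\le\frac{2(a+1)}{\epsilon}e^{-b\epsilon^2/4}\le\frac\delta2 .
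\]
Hence $\PP(\mathcal G)\ge1/(3a)$.

Condition on $\mathcal G$. Independently in each block, apply a Haar unitary conditioned on the event of Lemma~\ref{flat}. Its density relative to Haar measure is at most $a^{3|B|}$. Let $\mathbf U$ be the total rotation and $\mu$ the law of $\mathbf U\mathbf X$. Then $\mu(A)=1$, and the density $\phi=d\mu/d\gamma$ is at most $3a\cdot a^{3N}e^{Na}$. In particular,
\begin{equation}\label{kl}
\KL(\mu\|\gamma)\le N(a+5\ln a).
\end{equation}

For $I\subset[N]$, let $\phi_I$ be the marginal density of the rows in $I$. The rows $\mathbf U_I$ satisfy $\tr(\mathbf U_I\bX\mathbf U_I^H)\le|I|a_2+2\delta N$, where $a_2=(1+1/a)a_1$. They involve at most $|I|$ block rotations. So for nonempty $I$, the law of $(\mathbf X,\bX,\mathbf U_I)$ is at most $3a\cdot a^{6b|I|}$ times its unconditioned law with an independent Haar rotation. Lemma~\ref{drift} gives
\begin{equation}\label{renyi}
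\E_\mu[\phi_I^\theta]\le a^{7b|I|}\exp\Big(\frac\theta{1-\theta}\big(|I|a_2+2\delta N\big)\Big).
\end{equation}
This also holds for $\phi_\varnothing=1$.

\subsection{Planting a Solution}
Planting and then completing a partial solution are ideas from proofs of the spread lemma~\cite{alwz,mnsz}. Let $Y$ consist of $N$ groups of $m=m(a)$ independent standard rows, with law $P$. Define a law $\Pi$ by marking one uniformly chosen row in each group and giving the marked rows joint law $\mu$.

The density $d\Pi/dP$ is the average of $\phi$ over all choices of one row per group. Classify these choices by the set $I$ on which they agree with the marks. Jensen's inequality over the unmarked rows, subadditivity of $x^\theta$, and~\eqref{renyi} give
\begin{align}
\KL(\Pi\|P)&\le\E_\mu\ln\sum_Im^{-|I|}\phi_I\le\frac1\theta\ln\sum_Im^{-\theta|I|}\E_\mu[\phi_I^\theta]\notag\\
&\le4\delta N+\frac N\theta\,a^{7b}e^{\theta a_2/(1-\theta)}m^{-\theta}\le a^{-100}N.\label{plant}
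\end{align}
The last step uses $a_2/(1-\theta)+7b\theta^{-1}\ln a=a+O(a^{3/4}\ln a)$. Under $\Pi$ a solution always exists. If $N\le a^{90}$, Pinsker's inequality therefore proves Lemma~\ref{select}.

\subsection{Completing the Solution}
For $N>a^{90}$ we use induction on $N$, simultaneously for all large $a$. For $I\subset[N]$, let $A_I(Y)$ be the set of $|I|\times K$ matrices that extend to a member of $A$ using one row from each group outside $I$. This set is invariant.

Put $n=\lceil Na^{-10}\rceil$. In the planted model, the pair consisting of $Y$ and all marks has divergence $\KL(\mu\|\gamma)$ from $P$ with independent uniform marks. Han's inequality~\cite{han} says that, on average, $n$ of the $N$ marks carry at least a fraction $n/N$ of their conditional entropy given $Y$. By~\eqref{kl}, \eqref{plant} and the chain rule, some $J$ of size $n$ makes the divergence of $Y$ and the marks in $J$ at most $n(a+5\ln a+1)$.

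The marked rows in $J$ lie in $A_J(Y)$, which depends only on the other groups. Data processing gives
\[
\E_\Pi[-\ln\gamma(A_J(Y))]\le n(a+5\ln a+1).
\]
By Markov's inequality, $\mathcal Y=\{\gamma(A_J(Y))\ge e^{-n(a+6\ln a)}\}$ has $\Pi(\mathcal Y)\ge1/a$. Since $\Pi(\mathcal Y)\ln(1/P(\mathcal Y))\le\KL(\Pi\|P)+\ln2$, we obtain $P(\mathcal Y)\ge\eta:=\exp(-2Na^{-89})$.

We now use reverse hypercontractivity~\cite{mos}. Suppose $Y'$ is obtained from a product random variable $Y$ by resampling each coordinate independently with probability $\alpha$. Then any two sets $\mathcal Y,\mathcal Z$ of probability at least $\eta$ satisfy
\[
\PP(Y\in\mathcal Z,\ Y'\in\mathcal Y)\ge\eta^{4/\alpha}.
\]
The bound does not depend on the coordinate spaces, and extends from finite to general spaces by approximation.

Take the groups as coordinates and $\alpha=a^{-20}$. Let $\mathcal Z$ contain those $Y$ for which resampling any fixed set of at most $2\alpha N$ groups lands in $\mathcal Y$ with probability below $e^{-n}$. If $P(\mathcal Z)\ge\eta$, a Chernoff bound gives $\exp(-8Na^{-69})\le e^{-n}+e^{-\alpha N/3}$, which is false. Thus $P(\mathcal Z)<\eta\le e^{-2a}$.

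For $Y\notin\mathcal Z$, choose a set $J'$ of groups witnessing this, and put $I=J\cup J'$. A union bound over the rows in the resampled groups gives
\[
m^{|J'|}\gamma(A_I(Y))\ge e^{-n(a+6\ln a+1)} .
\]
Here $m^{|J'|}\le e^n$ and $n\le|I|\le2Na^{-10}$. Hence $\gamma(A_I(Y))\ge e^{-|I|a'}$ with $a'=a+7\ln a$. Since $m(a')\le a^8m$, the $Nm$ unused rows suffice to apply the induction hypothesis to $A_I(Y)$. The total failure probability is at most $e^{-2a}+1/a'\le1/a$. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{t4} and~\ref{t5}}\label{a4}
\subsection{The Sieve}
Use the groups of Appendix~\ref{wide}, where we proved that a placement survives w.h.p. Building the lists and the table costs $O(mK+m^n)$. By~\eqref{ball}, a given placement belongs to the product of the lists on a given subcarrier with probability $O(t^N)$. The expected number of deletion tests is therefore $O(m^nKt^N)=O(m^nR)=O(\Me^{\,n})$. \hfill$\blacksquare$

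\subsection{Small Estimation Error}
Put $t=(1-\epsilon)t_*$. For each placement in the table and each $i\ge0$, the number of subcarriers with $\|\hat\bh_k\|^2<2^{i+1}t$ has mean $O(2^{iN}R)$. Chernoff and union bounds show that w.h.p.\ all these counts are at most $C2^{iN}R$.

The returned placement has $\|\hat\bh_k\|^2\ge t$ for all $k$. Let $\mathbf e_k$ be the values of $e$ at its ports, and fix $\epsilon'>0$. Given $\hat g$, the probability that $\sigma\|\mathbf e_k\|>\epsilon'\|\hat\bh_k\|$ for some $k$ is at most
\[
C\sum_{i\ge0}2^{iN}R\exp\big(-\epsilon'^{\,2}2^it/(N\sigma^2)\big)\to0 .
\]
As $\sigma\to0$ and $\epsilon'$ is arbitrary, the first claim follows.

\subsection{Large Estimation Error}
By rounding, we may assume that the rule selects from $\mathcal N^N$. For each such placement, write $\bh_k=\bS_{\nu(k)}^{1/2}\bz_k$ with $\bz_k=\sqrt{1-\sigma^2}\,\hat\bz_k+\sigma\bz_k'$. The standard Gaussian vectors $\hat\bz_k$ and $\bz_k'$ come from $\hat g$ and $e$, with independent extra coordinates if the covariance is singular. Then $\|\bh_k\|^2\le N\|\bz_k\|^2$.

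Put $u=\max\{C_0t_*,\sigma^2\}\le1$ for a large constant $C_0$. Since $Ku^N\ge cC_0^NR$, Chernoff and union bounds show that w.h.p.\ every placement has at least $cKu^N$ subcarriers with $\|\hat\bz_k\|^2\le u$.

Condition on $\hat g$, all the $\hat\bz_k$, and the selected placement. Fix $\epsilon\in(0,1)$. On each of those subcarriers, the density of $\bz_k$ is at least $(\pi u)^{-N}e^{-4u/\sigma^2}$ throughout $\{\|\bz\|^2<\epsilon t_*\}$. The events $\|\bz_k\|^2<\epsilon t_*$ are conditionally independent, and their probabilities sum to at least $c\epsilon^NRe^{-4u/\sigma^2}$. This tends to infinity because $u/\sigma^2=o(\ln R)$. Hence $\Gamma<N\epsilon t_*$ w.h.p. \hfill$\blacksquare$

\end{document}
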